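# Single-Server Multi-Message PIR Below $K-M$: Queries That Depend on the Values of the Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds $M$ of the $K$ messages stored on a server, each of $L$ bits, and wants $D>M$ others with perfect privacy and no error. Heidarzadeh, Garcia, Kadhe, El Rouayheb and Sprintson stated that the download must be at least $(K-M)L$ bits. Their model lets the query depend on the values of the side information. We show that the bound is false in that model for every $D>M\ge2$, once $K$ and $L$ are large enough. For one round and one-bit messages, it holds for all $K$ if and only if $D\ge2^M$.

We then determine how much can be gained with interaction. If $K\to\infty$ and $D=K^{o(1)}$, the optimal download is $(K-M)L-(1+o(1))M\log_2K$ bits. If $L=1$, $D=O(M)$ and $K/M$ is large, it is $K-\Theta(M\log(K/M))$. In both cases two rounds suffice, and the converse covers any number of rounds. The gain is bounded independently of $L$, so the optimal rate still tends to $D/(K-M)$ as $L\to\infty$.

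## I. Introduction

In Private Information Retrieval (PIR), a user downloads messages from a database while hiding their indices. With one server and information-theoretic privacy, the whole database must be sent [2]. Kadhe et al. [3] showed that this can be avoided if the user already holds some messages whose indices the server does not know. This problem is called PIR with Side Information (PIR-SI).

Heidarzadeh et al. [1] considered a user who holds $M$ messages and wants $D$ more. Their first theorem states that the capacity for $D>M$ is $D/(K-M)$. In other words, each side information message saves exactly its own length.

The converse in [1] starts from the claim that, given the query, every candidate demand can be decoded from some fixed set of $M$ other messages [1, Lemma 2]. However, both [1] and [3] allow the query to depend on the contents of the side information. Privacy then guarantees only a decoding set that varies with the database. We show that this difference can be exploited, and we bound what it can yield.

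### A. Main Contributions of This Work

In the one-round model of [1], we construct counterexamples for every $D>M\ge2$. For one-bit messages, we find the exact range of $(D,M)$ in which the bound holds for all $K$ (Theorem 1). For one-bit messages, $D=M+1$ and suitable $K=\Theta(M)$, the rate can exceed $D/(K-M)$ by a constant factor as $M$ grows (Theorem 2).

With a second round the gain is much larger. When $D=K^{o(1)}$, each side information message saves its own length plus $(1+o(1))\log K$ bits, and further rounds cannot improve the leading term (Theorem 3). For one-bit messages and $D=O(M)$, we determine the order of the saving for all $K$ above a constant multiple of $M$ (Theorem 4). Table I lists the results.

**Table I. Largest saving, in bits, over downloading the whole database ($D>M$).**

| Rounds | Conditions | Saving |
|---|---|---|
| any | queries ignore the side information values | $\le ML$ |
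| 1 | $M=1$ or $D\ge2^{ML}$ | $\le ML$ |
| 1 | $M\ge2$, $D\le\frac{2^{ML}-1}{2^L-1}$, $K$ large | $>ML$ |
| 1 | $L=1$, $D=M+1$, $M$ and $K/M$ large | $\ge(1+\varepsilon)M$ |
| $\ge2$ | $D=K^{o(1)}$ | $ML+(1+o(1))M\log K$ |
| $\ge2$ | $L=1$, $D=O(M)$, $K/M$ large | $\Theta(M\log(K/M))$ |

### B. Related Work

Li and Gastpar [4] independently obtained the value $K-M$ for $D>M$, with queries that depend only on index sets. They later considered nonlinear codes [5]. Kadhe et al. [6] showed that scalar-linear protocols are equivalent to the cooperative locally recoverable codes of Rawat et al. [7]. Our Lemma 3 is an adaptive version of the random permutation argument in [6]. The nonlinear model of [6] and the coded side information model of Lu and Jafar [8] both assume that the query is independent of the message values.

Sun and Jafar [9] proved that interaction does not increase the long-message capacity of PIR without side information. They also observed a benefit for one-bit messages in a two-server example.

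Lemma 2 is the growth argument of [1, Lemma 3], applied to one database at a time. It produces a teaching set in the sense of Goldman and Kearns [10]. We also use Bondy's separation argument [11], Hamming code syndromes, and the standard random construction of expander codes [12]. The forms that we need are proved below.

## II. Problem Formulation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The server stores independent messages $X_1,\dots,X_K$, each uniform on $\mathbb F_2^L$. We write $q=2^L$. This is the setting of [1] in characteristic two.

The demand index set $W$ is a uniform $D$-subset of $[K]$. The side information index set $S$ is a uniform $M$-subset of $[K]\setminus W$. The pair $(W,S)$ is independent of $X$. Throughout, $1\le M<D$ and $K\ge D+M$.

A *PIR-SI protocol* has finitely many rounds and finite alphabets. In round $t$, the user forms a query $Q_t$ from $W$, $S$, $X_S$, the earlier answers and private randomness. The server returns an answer $A_t$, which is a function of $X$ and the queries so far. Let $\Pi$ be the transcript of all queries and answers. There are two requirements.

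- *Privacy condition:* $W$ is independent of $(\Pi,X)$.
- *Recoverability condition:* the user always decodes $X_W$ correctly. By Lemma 1 below, this is equivalent to $H(X_W\mid\Pi,W,S,X_S)=0$.

With one round, these are the conditions of [1]. A protocol is *value-blind* if the user's query distributions do not depend on $X_S$.

The *download* is
$$\Delta=\sum_tH(A_t\mid Q_1,A_1,\dots,A_{t-1},Q_t),$$
and the *rate* is $DL/\Delta$. The download is at most the expected number of bits received, whenever each answer is prefix-free given the preceding transcript. We write $\Delta^*$ for the infimum of $\Delta$ over protocols with any number of rounds.

Our converses concern $\Delta$. In [1], the download is measured by $H(A\mid W,S)$. The two measures coincide for our one-round protocols, so these are counterexamples under the definition of [1] as well.

## III. Main Results

Theorems 1 and 2 concern one round and are proved in Section IV. Theorems 3 and 4 allow interaction and are proved in Section V.

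**Theorem 1.**

(i) *If $M=1$ or $D\ge2^{ML}$, every one-round protocol has $\Delta\ge(K-M)L$.*

(ii) *Let $M\ge2$, and let $\ell\ge1$ be an integer with $D\le(2^{M\ell}-1)/(2^\ell-1)$. There are $K_0$ and $\gamma>0$, depending only on $M$, $D$ and $\ell$, such that for all $K\ge K_0$ and $L\ge\ell$, some one-round protocol has*
$$\Delta\le(K-M)L-\gamma .$$

The converse counts the databases that can share an answer. In the protocol, the user runs a search on the side information values while forming the query.

**Remark 1.** The choice $\ell=\lceil\log D\rceil$ is always admissible in (ii). Hence [1, Theorem 1] fails for every $D>M\ge2$, even over fields large enough for Reed–Solomon codes of length $K$. For $L=1$ the two parts are complementary: the bound $K-M$ holds for all $K$ exactly when $D\ge2^M$.

**Theorem 2.** *There are absolute constants $\varepsilon>0$, $\kappa$ and $M_0$ such that the following holds. If $L=1$, $M\ge M_0$, $D=M+1$ and $K\ge\kappa M$, some one-round protocol has $\Delta\le K-(1+\varepsilon)M$.*

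The proof combines about $M/2$ copies of the counterexample for $M=2$, $D=3$.

**Remark 2.** For $K=\lceil\kappa M\rceil$, the rate is at least $(1+\varepsilon/\kappa)D/(K-M)$. Our constants $\gamma$ and $\varepsilon$ are extremely small and have not been optimized. We do not know whether one round can save an unbounded multiple of $M$ bits when $L=1$.

**Theorem 3.** *Every protocol, with any number of rounds, satisfies*
$$\Delta\ \ge\ (K-M)L-\log\frac{\binom KM}{\binom DM}\ \ge\ (K-M)L-M\log\frac{eK}{D}.$$
*If $K\ge16MD^2\log K$, some two-round protocol with fixed-length answers downloads at most*
$$(K-M)L-M\log\frac{K}{16MD^2\log K}$$
*bits. In particular, if $K\to\infty$ and $\log D=o(\log K)$, then, uniformly in $L$,*
$$\Delta^*=(K-M)L-(1+o(1))M\log K .$$

In the protocol, the user asks the server to withhold a few short strings. Each string is either irrelevant to the demand, or one about which the user has made and verified a guess. The server cannot tell which case occurred.

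**Remark 3.** When $L=\lceil\log K\rceil$ and $D=K^{o(1)}$, the saving is asymptotically twice that of the Reed–Solomon protocol of [1]. When $L\to\infty$ with the other parameters fixed, the converse shows that the protocol of [1] is asymptotically optimal, even against interactive protocols.

**Remark 4.** Section V-A proves two refinements. First, value-blind protocols satisfy $\Delta\ge(K-M)L$ for any number of rounds, so dependence on $X_S$ is necessary for any gain. Second, for $M=1$ and every $D\ge2$,
$$\Delta^*=(K-1)L-\log(1+K/D^2)+O(\log\log K).$$

**Theorem 4.** *For each integer $\lambda\ge2$ there is a constant $\kappa_\lambda$ such that, if $L=1$, $M<D\le\lambda M$ and $K\ge\kappa_\lambda M$, then*
$$K-M\log\frac{2eK}{M}\ \le\ \Delta^*\ \le\ K-\frac{M}{25}\log\frac KM .$$
*Two rounds suffice for the upper bound.*

## IV. PIR-SI Problem: The Case of One Round

### A. Proof of Converse for Theorem 1

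The first two lemmas hold for any number of rounds.

For a sequence $\tau$ of queries and answers, let $C_\tau$ be the set of databases on which the server gives these answers to these queries. Let $f_{W,S,v}(\tau)$ be the probability that a user with index sets $W,S$ and side information value $v$ sends the queries of $\tau$ when fed its answers. Then
$$\mathbb P(\Pi=\tau\mid W,S,X=x)=f_{W,S,x_S}(\tau)\,\mathbf 1[x\in C_\tau].$$
By the privacy condition, for every $W$ and every $x\in C_\tau$,
$$\mathbb P(\Pi=\tau\mid X=x)=\mathbb E_S\,f_{W,S,x_S}(\tau),\tag{1}$$
where $S$ is uniform among the $M$-sets disjoint from $W$.

Fix $\tau$. A set $U$ *certifies* a set $V$ at $x\in C_\tau$ if every $x'\in C_\tau$ that agrees with $x$ on $U$ also agrees with it on $V$. The set $U$ *identifies* $x$ if it certifies $[K]$ at $x$. The next lemma replaces [1, Lemma 2].

**Lemma 1.** *If $f_{W,S,v}(\tau)>0$, then all $x\in C_\tau$ with $x_S=v$ agree on $W$. Hence, if $\mathbb P(\Pi=\tau\mid X=x)>0$, every $D$-set is certified at $x$ by an $M$-set disjoint from it. For a value-blind protocol, this $M$-set can be chosen to work at all points of $C_\tau$.*

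*Proof.* Fix private randomness that leads the user to $\tau$. The user then has the same view for all $x\in C_\tau$ with $x_S=v$, and must decode each of them correctly. This proves the first claim.

For the second, (1) supplies an $S$ with $f_{W,S,x_S}(\tau)>0$. In a value-blind protocol, this probability does not depend on $x_S$. ∎

**Lemma 2.** *If $\mathbb P(\Pi=\tau\mid X=x)>0$, some $M$-set identifies $x$. If the protocol is also value-blind, then $|C_\tau|\le q^M$.*

*Proof.* Choose an $M$-set $U$ that certifies a largest possible set $V$ at $x$. Suppose that some index $i$ is not in $V$. As $D>M$, some $D$-set $W$ contains $U\cup\{i\}$. By Lemma 1, some $M$-set certifies $W$. It therefore certifies $V\cup\{i\}$, a contradiction.

For a value-blind protocol, apply the same argument to certification at all points of $C_\tau$ at once. It gives an $M$-set on which the elements of $C_\tau$ are pairwise distinct. ∎

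*Proof of Theorem 1(i).* With one round, $f_{W,S,v}$ depends only on the query $\varphi$. For every $W$ and every $x$,
$$\mathbb P(Q=\varphi\mid X=x)=\mathbb E_S\,f_{W,S,x_S}(\varphi).$$
The right side does not depend on $x_W$. Since $W$ is arbitrary, both sides equal a constant $g(\varphi)$. Thus $Q$ is independent of $X$, and
$$\Delta=KL-H(X\mid Q,A).$$
It suffices to show that $|C_\tau|\le q^M$ for every transcript $\tau$ of positive probability.

Suppose that $M=1$. The sum $\sum_{s\notin W}f_{W,\{s\},x_s}(\varphi)$ is constant in $x$, and its terms depend on distinct coordinates. Each term is therefore constant. The protocol is value-blind, and Lemma 2 applies.

Now suppose that $D\ge q^M$, and that $C_\tau$ contains a set $Z$ of $q^M+1$ databases. At most $q^M$ coordinates suffice to distinguish the elements of $Z$: add coordinates one at a time, each increasing the number of distinct restrictions. Choose $W$ containing these coordinates.

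By Lemma 1, if $f_{W,S,v}(\varphi)>0$, at most one $x\in Z$ has $x_S=v$. Therefore
$$(q^M+1)\,g(\varphi)=\mathbb E_S\sum_{x\in Z}f_{W,S,x_S}(\varphi)\le\mathbb E_S\sum_vf_{W,S,v}(\varphi)=q^Mg(\varphi).$$
The last equality follows by averaging the formula for $g(\varphi)$ over all $x$. Since $g(\varphi)>0$, this is a contradiction. ∎

### B. Proof of Achievability for Theorem 1

All our protocols begin with a permutation $\pi$ that assigns the messages to $K$ *positions*. Write $Y_{\pi(i)}=X_i$ and $W^*=\pi(W)$.

A *reading strategy* specifies, for each $D$-set $W^*$, a decision tree that reads at most $M$ distinct entries of $Y$, all outside $W^*$. Given such a strategy, the user generates $\pi$ as follows.

1. Place $W$ by a uniformly random injection into the positions.
2. Order $S$ uniformly at random as $s_1,\dots,s_M$, and run the tree for $W^*$. When its $j$th read is at position $p$, set $\pi(s_j)=p$ and give it the value $X_{s_j}$.
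3. Place all remaining indices uniformly at random.

**Lemma 3.** *The permutation $\pi$ is uniform and independent of $(W,X)$. Consequently, a one-round protocol with query $\pi$ and answer $A=\psi(Y)$ satisfies the privacy condition. Both $H(A\mid Q)$ and $H(A\mid W,S)$ equal the entropy of $\psi$ on a uniform input.*

*Proof.* Fix $W$, a database $x$ and a permutation $\pi_0$. They determine $W^*$, the permuted database, and the positions $p_1,\dots,p_m$ that the tree reads on it.

We obtain $\pi=\pi_0$ exactly when $W$ is placed according to $\pi_0$, $s_j=\pi_0^{-1}(p_j)$ for all $j\le m$, and the remaining indices are placed according to $\pi_0$. Given $W$ and $x$, the sequence $(s_1,\dots,s_M)$ is uniform among sequences of distinct indices outside $W$. The probability is therefore
$$\frac{(K-D)!}{K!}\cdot\frac{(K-D-m)!}{(K-D)!}\cdot\frac1{(K-D-m)!}=\frac1{K!}.$$
It follows that $Y$ is uniform and independent of $\pi$. By relabeling the messages, the law of $Y$ given $(W,S)$ is the same for all $(W,S)$, so this law is uniform too. ∎

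Let $b=2^\ell$ and $N=3b^M$. A *test* is a set $T\subseteq[N-1]$ of $b-1$ *cut points*. For $\theta\in\{0,\dots,N-1\}$, let
$$T(\theta)=|\{u\in T:u\le\theta\}|,$$
written as an $\ell$-bit string. A *type* is a pair $(T,k)$ consisting of a test and a *color* $k\in[M]$. Give each type $D+1$ positions, for a total of
$$K_0=(D+1)M\binom{N-1}{b-1}.$$
Let $y^\theta$ be the vector with entry $T(\theta)$ at every position of type $(T,k)$. These $N$ vectors are distinct. We first take $K=K_0$ and $L=\ell$.

**Search and Place Protocol:**

*Step 1:* The user generates and sends $\pi$, using the following reading strategy. The tests at the positions in $W^*$ contain at most $D(b-1)\le b^M-1$ cut points. Extend these to exactly $b^M-1$ cut points, which divide $\{0,\dots,N-1\}$ into $b^M$ intervals.

Start with the run of all these intervals. For $k=1,\dots,M$, let $T_k$ be the test that splits the current run into $b$ runs with equally many intervals. Read a position of type $(T_k,k)$ outside $W^*$. If its value is $j$, keep the $(j+1)$th run.

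*Step 2:* If $Y=y^\theta$ for some $\theta$, the server sends a special symbol $\ast$. Otherwise, for each color, it sends the differences between the first entry of that color and all the others.

*Step 3:* If the answer is $\ast$, the search has found the interval containing $\theta$. Every demanded test is constant on this interval, so the user knows the demand. Otherwise, the user knows one entry of each color and recovers all of $Y$.

**Example 1.** Let $M=2$, $D=3$ and $\ell=1$. There are 11 tests, 22 types and 88 positions. A position with cut point $u$ holds $\mathbf 1[\theta\ge u]$ in $y^\theta$.

Suppose that the demands fall on cut points $u_1<u_2<u_3$. The user places one side information bit at cut point $u_2$. If that bit is 1, the other goes to $u_3$, and otherwise it goes to $u_1$. The answer $\ast$ is shared by 12 databases. By Lemma 2, at most 4 can share an answer in a value-blind protocol.

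**Lemma 4.** *The Search and Place protocol is a PIR-SI protocol with $\Delta\le(K_0-M)\ell-\gamma$, where $\gamma=Nb^{-K_0}\log(3/e)>0$.*

*Proof.* Step 3 gives recoverability, and Lemma 3 gives privacy. Partition the values of $Y$ into classes $C$ according to the answer. Then
$$\Delta=K_0\ell-b^{-K_0}\sum_C|C|\log|C|.$$
Without the symbol $\ast$, every class would have size $b^M$, and the sum would be $b^{K_0}M\ell$. Removing one point from a class of size at most $b^M$ lowers the sum by at most $\log(eb^M)$. We remove $N$ points and form a new class of size $N$. The sum thus increases by at least
$$N\log N-N\log(eb^M)=N\log(3/e).\qquad∎$$

For general $K\ge K_0$ and $L\ge\ell$, run the protocol on the first $\ell$ bits of the first $K_0$ positions. For their other $L-\ell$ bits, the server always sends the differences within each color. These cost $(K_0-M)(L-\ell)$ bits, and the user can decode them because every color is read. The remaining $K-K_0$ positions are sent uncoded. The total is at most $(K-M)L-\gamma$, which proves Theorem 1(ii).

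### C. Proof of Achievability for Theorem 2

We will use many blocks of bounded size. The demand may then cover an entire block, so we add a few parity checks across blocks. The following standard fact is proved in the Appendix.

**Lemma 5.** *Let $r\ge2$ divide $G$. There is a list of $3G/r$ subsets of $[G]$ of size $r$, called groups, with the following property. Every $H\subseteq[G]$ with $|H|\le G/(200r^3)$ can be ordered so that each element lies in a group containing no later element of $H$.*

*Proof of Theorem 2.* Let $\gamma<1$ be the gain given by Lemma 4 for Example 1. Put
$$r=\lceil24/\gamma\rceil,\qquad c=600r^3,\qquad G=r\lfloor M/(2r)\rfloor .$$
Assume that $M\ge24r/\gamma$ and $K\ge(44+11c)M$. Then $2G<D\le3G$.

Form $G$ blocks. Each consists of a *core* with the 88 positions of Example 1, and $c$ extra positions for each of the 22 types. For each block, the server sends the Step 2 answer for its core. It also sends the sum of each extra entry with the first core entry of the same type. Given these answers, one entry of a type determines all entries of that type in the block.

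Let $z\in\mathbb Z_{12}$ be the index of a core's content within its answer class, in a fixed enumeration. For each group of Lemma 5, the server sends the sum of these indices. Positions outside the blocks are sent uncoded.

We now give the reading strategy. Call a block *heavy* if it contains at least $c$ demanded positions, and *light* otherwise. We claim that a block with $j$ demands costs at most $j$ reads, and at most $j-1$ reads if $j\ge3$.

In a light block, every type has a position outside $W^*$. If $j\le2$, or if two demands have the same type, read one position of each demanded type. Otherwise, every type has a core position outside $W^*$. Serve three demands by the two-read search of Step 1 on the core, and serve each other demand by one read.

There are at most $D/c\le G/(200r^3)$ heavy blocks. Process them in the order given by Lemma 5. For each one, read one position of every type in every light block of its group. This takes at most $22r\le c-1\le j-1$ reads. The indices $z$ of all other blocks in the group are now known. The group sum gives the index of the heavy block, and hence its whole content. This proves the claim.

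Either some demand lies outside the blocks and costs nothing, or some block has at least three demands, since $D>2G$. In both cases there are at most $D-1=M$ reads, so Lemma 3 applies. By subadditivity of entropy and $G>M/2-r$,
$$\Delta\le K-(2+\gamma)G+\frac{3G}r\log12\le K-\Big(2+\frac\gamma2\Big)G\le K-\Big(1+\frac\gamma8\Big)M.\qquad∎$$

## V. PIR-SI Problem: The Case of Multiple Rounds

### A. Proof of Converse for Theorems 3 and 4

Later queries can carry information about $X$, so a bound on $|C_\tau|$ no longer suffices. We instead weight each database by the probability of the transcript. For $x\in C_\tau$, let $p(x,\tau)$ be the fraction of $D$-sets that identify $x$.

**Lemma 6.** *Every protocol satisfies $\Delta\ge(K-M)L+\mathbb E\log p(X,\Pi)$.*

*Proof.* Fix $\tau$ and $W$. If $f_{W,S,v}(\tau)>0$, the databases $x\in C_\tau$ with $x_S=v$ agree on $W$ by Lemma 1. At most one of them is therefore identified by $W$. By (1),
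$$\sum_{\substack{x\in C_\tau\\ W\text{ identifies }x}}\mathbb P(\Pi=\tau\mid X=x)\le\mathbb E_S\sum_vf_{W,S,v}(\tau).$$
Averaging over $W$ gives
$$\sum_{x\in C_\tau}\mathbb P(\Pi=\tau\mid X=x)\,p(x,\tau)\le\mathbb E_{W,S}\sum_vf_{W,S,v}(\tau).\tag{2}$$

Let $\rho(\tau)$ be the product, over the answers in $\tau$, of the conditional probability of that answer given the preceding part of $\tau$. These probabilities refer to the actual protocol, and $\rho(\tau)=0$ if $\tau$ is impossible. Then $\Delta=-\mathbb E\log\rho(\Pi)$.

Let a user with fixed input $(W,S,v)$ interact with a simulator that draws its answers from these conditional distributions, and that stops if the history is impossible. This experiment produces $\tau$ with probability $f_{W,S,v}(\tau)\rho(\tau)$. Hence
$$\sum_\tau f_{W,S,v}(\tau)\rho(\tau)\le1.$$
Multiply (2) by $q^{-K}\rho(\tau)$ and sum over $\tau$. As $v$ takes $q^M$ values,
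$$\mathbb E\big[\rho(\Pi)\,p(X,\Pi)\big]\le q^{M-K}.$$
Jensen's inequality for the logarithm completes the proof. ∎

By Lemma 2, some $M$-set identifies $X$, and so does every $D$-set containing it. Thus
$$p(X,\Pi)\ge\frac{\binom{K-M}{D-M}}{\binom KD}=\frac{\binom DM}{\binom KM}\ge\Big(\frac D{eK}\Big)^M.$$
This proves the converse in Theorem 3. Taking $L=1$ and using $D>M$ gives the converse in Theorem 4.

*Proof of Remark 4.* For a value-blind protocol, (1) and the bound $|C_\tau|\le q^M$ give (2) with $p$ replaced by 1. The rest of the proof of Lemma 6 then yields $\Delta\ge(K-M)L$.

Now let $M=1$, and fix a pair $(x,\tau)$ of positive probability. Let $B$ be the set of indices $i$ such that $\{i\}$ identifies $x$. It is nonempty by Lemma 2. If $|B|\le D$, choose $W\supseteq B$. Lemma 1 gives an index outside $W$ that certifies $W$ and hence belongs to $B$, which is impossible. So $|B|>D$, and
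$$p(x,\tau)\ge1-e^{-D^2/K}\ge(1+K/D^2)^{-1}.$$
Lemma 6 gives the lower bound on $\Delta^*$. For the upper bound, use the protocol of Theorem 3 if $K\ge16D^2\log K$, and download the $K-1$ differences $X_i-X_1$ otherwise. ∎

### B. Proof of Achievability for Theorem 3

Take a complete binary tree of height $h\ge1$ whose leaves are labeled by $\mathbb F_2^h$. Identify each node with the set of leaves below it. In this section, a *block* has $c$ positions for each node. Write $F_p$ for the node of position $p$.

Write $Y_p=(y_p,y'_p)$, where $y_p$ is the first bit. Let $p(u)$ be the first position of leaf $u$, and let $p_0$ be the first position of the block. The *key* of the block is the pair $(\theta,z)$, where
$$\theta=\sum_{u\in\mathbb F_2^h}y_{p(u)}\,u,\qquad z=y'_{p_0}.$$
It has $h+L-1$ bits. The *residue* of the block is the list of pairs
$$(a_p,a'_p)=\big(y_p+\mathbf 1[\theta\in F_p],\ y'_p+z\big).$$
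The residue and key together determine the block.

The residue satisfies $\sum_ua_{p(u)}u=\theta+\theta=0$ and $a'_{p_0}=0$. These are $h+L-1$ independent linear constraints, so the residue can be sent with $h+L-1$ fewer bits than the block. Given the residue, knowing $Y_p$ is equivalent to knowing $z$ and whether $\theta\in F_p$.

Suppose that a block contains $j\ge1$ demanded positions. Starting from the root, repeatedly replace a node by its two children if it strictly contains the node of a demanded position. This partitions the leaves into at most $1+jh\le j(h+1)$ nodes, which we call *cells*. Each cell is contained in, or disjoint from, each demanded node.

Consequently, a user who has the residue and reads one position of the cell containing $\theta$ can decode all demands in the block.

Now consider a pool of $G\ge D(h+1)$ blocks. Some of the blocks that contain demands are designated *critical*, by a rule depending only on $W^*$. We require every node of a critical block to have a position outside $W^*$. List all pairs $(B,F)$ in which $B$ is a critical block and $F$ is one of its cells. There are at most $D(h+1)\le G$ pairs. A *trial* has two parts.

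- *Guess.* Draw $i$ uniformly from $[G]$. If the list has an $i$th pair $(B,F)$, read the first position of $F$ in $B$ that is outside $W^*$.
- *Name.* Once the residues are known, this read tells whether the value $\theta$ of $B$ lies in $F$. If it does, name $B$. In all other cases, name a uniformly random noncritical block of the pool.

**Lemma 7.** *For fixed $W^*$ and $Y$, the named block is uniform over the pool. If it is critical, the user can decode its demands without receiving its key.*

*Proof.* Exactly one cell of each critical block contains that block's value $\theta$. So each of the $k$ critical blocks is named with probability $1/G$. Since $k\le D<G$, noncritical blocks exist, and each is named with probability $(1-k/G)/(G-k)=1/G$. A critical block is named only after the correct cell has been read. ∎

Put $c=D+1$ and $G=D(h+1)$, and form $M$ disjoint pools of $G$ blocks. Every block containing a demand is critical.

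**Guess and Withhold Protocol:**

*Step 1:* The user draws one guess for each pool. The guesses define a reading strategy with at most $M$ reads. The user generates $\pi$ from this strategy and sends it.

*Step 2:* The server sends the residues of all blocks, and sends the positions outside the pools uncoded.

*Step 3:* The user completes the $M$ trials and sends the names.

*Step 4:* The server sends the keys of all blocks that were not named.

**Example 2.** Let $M=L=1$ and $D=h=2$. The pool has 6 blocks of 21 positions, so we may take $K=126$. The server sends six residues of 19 bits and then five keys of 2 bits. The download is always 124 bits, whereas $K-M=125$.

**Lemma 8.** *The Guess and Withhold protocol is a PIR-SI protocol whose answers have total length $(K-M)L-M(h-1)$.*

*Proof.* Exactly $M$ keys are withheld, so the length is $KL-M(h+L-1)$. Unnamed blocks are recovered in full. A named block either contains no demand or is covered by Lemma 7. Thus the recoverability condition holds.

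For privacy, apply Lemma 3 to each fixed value of the guess indices. It shows that $\pi$ is uniform given $W$, $X$ and these indices. Hence the indices remain independent and uniform given $(W,X,\pi)$.

This triple determines $W^*$ and $Y$. By Lemma 7, the names are independent and uniform given the triple. The two queries are therefore jointly independent of $(W,X)$. The answers are functions of the queries and $X$, so $W$ is independent of $(\Pi,X)$. ∎

To prove Theorem 3, choose
$$h=\Big\lfloor\log\frac K{4MD^2\log K}\Big\rfloor\ge2.$$
Since $h+1\le\log K$, the pools occupy at most
$$MD(h+1)\,2^{h+1}(D+1)\le4MD^2(h+1)2^h\le K$$
positions. Moreover, $h-1\ge\log\big(K/(16MD^2\log K)\big)$, so Lemma 8 gives the stated download. The asymptotic formula follows because $M<D=K^{o(1)}$.

### C. Proof of Achievability for Theorem 4

If $M<24$, then $D<24\lambda$, and Theorem 3 gives the result for large enough $\kappa_\lambda$. Assume that $M\ge24$. For an integer $h\ge1$, put
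$$n=2^h,\qquad r=48\lambda n,\qquad c=200r^3,\qquad G=r\lfloor M/24\rfloor .$$
Then $D(h+1)\le Dn\le G\le2\lambda Mn$.

We use one pool of $G$ blocks, with $c$ positions per node. It occupies at most $2ncG=O(\lambda^4Mn^5)$ positions. For large $K/M$, we can therefore choose
$$h\ge\tfrac15\log(K/M)-O_\lambda(1).$$
As $L=1$, a key is just $\theta$. We modify the Guess and Withhold protocol in three ways.

First, in Step 2 the server also sends the sum of the keys in each group of Lemma 5. This costs $3Gh/r\le Mh/8$ bits.

Second, call a block heavy if it contains at least $c$ demands, and light otherwise. There are at most $D/c\le G/(200r^3)$ heavy blocks. Order them by Lemma 5. For each one, the user reads a position of every leaf in every light block of its group. This takes at most $(D/c)rn\le M/2$ reads in total. Together with the residues and group sums, these reads reveal the keys of the heavy blocks one after another.

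Third, only the light blocks containing demands are critical. The user performs $m=\lceil M/2\rceil$ independent trials on the single pool.

There are at most $\lfloor M/2\rfloor+m=M$ reads. Recoverability holds because the keys of heavy blocks are known and Lemma 7 covers the named critical blocks. The privacy proof of Lemma 8 applies unchanged.

The $m$ names are independent and uniform, and $G\ge2m$. The expected number of distinct names is thus at least $m-m^2/(2G)\ge3M/8$. The answer lengths are determined by the queries, so
$$\Delta\le K+\frac{Mh}8-\frac{3Mh}8=K-\frac{Mh}4 .$$
For large enough $\kappa_\lambda$, this is at most $K-\frac M{25}\log(K/M)$. ∎

## Appendix: Proof of Lemma 5

Choose three independent, uniformly random partitions of $[G]$ into groups of size $r$. We show that, with positive probability, every nonempty $H$ with $|H|\le G/(200r^3)$ meets some group in exactly one element. Removing such elements one at a time then gives the required order.

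The property is automatic for singletons. Let $|H|=s\ge2$ and $k=\lfloor s/2\rfloor$. If $H$ fails, it meets at most $k$ groups in each partition. For one partition, this has probability at most
$$\binom{G/r}{k}\Big(\frac{kr}G\Big)^s\le e^k\Big(\frac{kr}G\Big)^{s-k}\le\Big(\frac{esr}{2G}\Big)^{s/2}.$$
The probability that some set of size $s$ fails is therefore at most
$$\Big(\frac{eG}s\Big)^s\Big(\frac{esr}{2G}\Big)^{3s/2}=\Big(\frac{e^5r^3s}{8G}\Big)^{s/2}\le10^{-s/2}.$$
The sum over $s\ge2$ is less than one. ∎
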